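# How Much Can Inertia Accelerate? The Exponents 3/4 and 3/5 for Strongly Pseudo-Monotone Equilibrium Problems with a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equilibrium problem for $f(u,v)=\langle\nabla\varphi(u),v-u\rangle$ on a closed convex subset $K$ of a real Hilbert space, where $\nabla\varphi$ is $L$-Lipschitz and $\gamma$-strongly pseudo-monotone on $K$. The potential $\varphi$ need not be convex. Cost is the number of evaluations of $\varphi$ and $\nabla\varphi$ at points of $K$. The constants $L,\gamma$ and a bound $R$ on the initial error are known. With $\kappa=L/\gamma$, we give a deterministic inertial half-space method that reaches error $\varepsilon$ in $\tilde O(\kappa^{3/4})\ln(R/\varepsilon)$ evaluations. Without constraints, a randomized version needs $\tilde O(\kappa^{3/5})\ln(R/\varepsilon)$ evaluations in expectation. In infinite dimensions both bounds are optimal up to powers of $\ln\kappa$, even among randomized methods; the first is optimal in the worst case over $K$. Thus the extra-gradient complexity $\kappa$ can be improved on this class, but Nesterov's $\sqrt\kappa$ cannot be reached. We also obtain accelerated residual bounds for gradients that are merely pseudo-monotone.

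**Keywords:** inertial methods; strongly pseudo-monotone equilibrium problems; quasiconvex optimization; oracle complexity; Hilbert spaces

## 1. Introduction

The equilibrium problem of Blum and Oettli [2] places minimization, variational inequalities and games in one framework. Under pseudo-monotonicity, the standard tools are the extra-gradient method [3], its half-space variant [4], and their extensions to bifunctions [5]. Inertial terms, which go back to Polyak [6], are added to these methods to make them faster.

Ur Rehman et al. [1] proposed such an inertial sub-gradient extra-gradient method. Their theory concerns weak convergence, and their evidence for a speed-up is numerical. Their fourth test problem suggests where to look for a proof. Its operator $(5-\|u\|)u$ is strongly pseudo-monotone and not monotone on the ball of radius 3, and it is the gradient of $\frac52\|u\|^2-\frac13\|u\|^3$. So it has a potential, as in the classical theory of inertia, but the potential is not convex. How much acceleration is possible for problems of this kind?

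Let $\kappa$ be the ratio of the Lipschitz constant to the modulus of strong pseudo-monotonicity. The extra-gradient method halves the error in $O(\kappa)$ evaluations. Without a potential this cannot be improved, even for strongly monotone operators [9]. With a strongly convex potential the optimal order is $\sqrt\kappa$ [7,8], and recent accelerated methods for operators still rely on a convex component [10].

For nonconvex potentials, linear convergence of gradient methods under strong quasiconvexity is proved in [11]. Acceleration is known under quasar-convexity [12,13]. However, the quasar-convexity constant that follows directly from our hypotheses is of order $1/\kappa$, even without constraints, and this yields nothing below $\kappa$. If only the restricted secant inequality and an upper error bound are assumed, gradient descent is optimal [14]. We know of no published dimension-free bound for the present class below $O(\kappa)$, and no lower bound above $\Omega(\sqrt\kappa)$.

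In this article we close that gap. Up to logarithms, the cost per unit of $\ln(R/\varepsilon)$ is as follows.

| Lipschitz operator | Optimal cost |
|---|---|
| strongly monotone gradient | $\kappa^{1/2}$ (known) |
| strongly pseudo-monotone gradient, no constraints, randomization allowed | $\kappa^{3/5}$ (Theorems 1 and 3) |
| strongly pseudo-monotone gradient, worst-case closed convex $K$ | $\kappa^{3/4}$ (Theorems 1 and 3) |
| strongly pseudo-monotone, no potential | $\kappa$ (known) |

The method rests on the following mechanism. The half-spaces generated so far certify that $\varphi$ is large on a region around an anchor. If a much lower point lies just outside that region, then $\varphi$ is steep there, and extrapolating away from the anchor lowers it much further. Inertial steps either find such a point or enlarge the region (Lemma 4). The lower bounds come from gluing many convex functions along their level sets (Lemma 5).

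Several ingredients are borrowed. Choosing the inertial parameter by a line search follows [12,15], and proximal smoothing of the constraint follows [13]. The shrinking ball follows [16]. Projecting an anchor onto cuts is Haugazeau's device (see [17]), also used in accelerated level methods [18]. Normalized gradient steps come from [19]. Smoothed maxima of randomly hidden coordinates come from [8,20,21].

Section 2 contains the setting and the basic inertial step. Section 3 presents the algorithm and its analysis. Section 4 treats pseudo-monotone problems without a modulus. Section 5 constructs the worst-case examples.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$. We write $P_K$ for the metric projection, $N_K$ for the normal cone, and $B(a,\rho)$ for a closed ball.

**Definition 1.** For $G:K\to\mathbb E$ and $f(u,v)=\langle G(u),v-u\rangle$, the equilibrium problem is to
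$$\text{find }u^*\in K\text{ such that }f(u^*,v)\ge0\text{ for all }v\in K.\tag{EP}$$

**Assumption 1.** There are known constants $L,R>0$ and $\gamma\ge0$, and a known point $u_0\in K$, such that the following hold for all $u,v\in K$.

- $G_1$. There is $\varphi:K\to\mathbb R$ with $\varphi(v)-\varphi(u)=\int_0^1\langle G(u+s(v-u)),v-u\rangle\,ds$.
- $G_2$. $\|G(u)-G(v)\|\le L\|u-v\|$.
- $G_3$. $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$.
- $G_4$. (EP) has a solution $u^*$ with $\|u_0-u^*\|\le R$.

Condition $G_3$ is pseudo-monotonicity if $\gamma=0$ and strong pseudo-monotonicity if $\gamma>0$. In the latter case $\kappa=L/\gamma$.

**Definition 2.** An *evaluation* at $x\in K$ returns $(\varphi(x),G(x))$. A *method* knows $K,L,\gamma,R,u_0$. It chooses each evaluation point, and its output, as a measurable function of the earlier answers and possibly a random seed. Computations that need no new evaluation, such as projections, are not counted.

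The next facts are standard; compare [22].

**Lemma 1.** *Under Assumption 1, for $p,u\in K$:*

(i) $|\varphi(u)-\varphi(p)-\langle G(p),u-p\rangle|\le\frac L2\|u-p\|^2$;

(ii) $\langle G(p),u-p\rangle\ge0$ *implies* $\varphi(u)\ge\varphi(p)$;

(iii) $\varphi(p)\ge\varphi(u^*)$ *and* $\langle G(p),p-u^*\rangle\ge\gamma\|p-u^*\|^2$.

**Proof.** Part (i) follows from $G_1$ and $G_2$. In (ii), $G_3$ makes the derivative of $\varphi$ nonnegative along the segment from $p$ to $u$. Part (iii) follows from (ii) and $G_3$ applied at $u^*$. □

**Lemma 2 (inertial step).** *Let Assumption 1 hold with $L=1$. Let $X\subset K$ be closed and convex with diameter at most $2\rho$. Let $P:X\to\mathbb R$ be a known convex lower semicontinuous function, extended by $+\infty$, and put $\psi=\varphi+P$. Given $x,v\in X$ and $\delta>0$, one can find $p\in X$ and $\xi\in G(p)+\partial P(p)$ with*
$$\psi(p)+\tfrac18\|\xi\|^2\le\psi(x)+\delta,\qquad\langle\xi,v-p\rangle\ge-\delta,\tag{1}$$
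*using $O(\ln^2(2+\rho^2/\delta))$ evaluations.*

**Proof.** By scaling we may take $\rho=1$, and we may assume $\delta\le1$. Put $\beta=\delta/7$. For $y\in X$, start at $p^0=y$ and iterate
$$p^{i+1}=\arg\min_{u\in X}\{\langle G(p^i),u\rangle+P(u)+\|u-y\|^2\}.$$
This map is a $\frac12$-contraction, and
$$\xi=2(y-p^{i+1})+G(p^{i+1})-G(p^i)\in G(p^{i+1})+\partial P(p^{i+1}).$$
After $O(\ln(1/\beta))$ iterations we have a pair $(p,\xi)$ with $\|\xi-2(y-p)\|\le\beta$. Put $\Phi(y)=\psi(p)+\|p-y\|^2$. By Lemma 1(i), every $u\in X$ satisfies
$$\psi(u)+\|u-y\|^2\ge\Phi(y)-\beta\|u-p\|+\tfrac12\|u-p\|^2\ge\Phi(y)-\tfrac12\beta^2.\tag{2}$$

Let $y_\vartheta=x+\vartheta(v-x)$. If $\Phi(v)\le\Phi(x)$, take $y=v$. Otherwise, bisection of $[0,1]$ gives $\vartheta<\vartheta'$ with $\beta/2\le\vartheta'-\vartheta\le\beta$ and $\Phi(y_\vartheta)\le\Phi(x)<\Phi(y_{\vartheta'})$; take $y=y_\vartheta$. Return the pair $(p,\xi)$ computed at $y$.

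In the second case, (2) at $y_{\vartheta'}$ with $u=p$ gives
$$0<2(\vartheta'-\vartheta)\langle y-p,v-x\rangle+4(\vartheta'-\vartheta)^2+\tfrac12\beta^2.$$
So in both cases $2\langle y-p,v-y\rangle\ge-5\beta$, and hence $\langle\xi,v-p\rangle\ge-7\beta$. Finally, $\Phi(y)\le\Phi(x)\le\psi(x)+\beta^2/2$ by (2), and $\|\xi\|^2/8\le\|y-p\|^2+\beta^2/4$. This proves (1). □

## 3. An Inertial Half-Space Method and Its Convergence Analysis

We describe one cycle, which halves the bound on the error. Rescale so that $L=R=1$. Decreasing $\gamma$ if necessary, assume $\kappa=1/\gamma\ge10^4$.

The algorithm *records* certain evaluated points. The *best* point is a recorded point of least value, and
$$C=\{u\in\mathbb E:\langle G(p),u-p\rangle\le0\text{ for all recorded }p\}.$$
By Lemma 1, $u^*\in C$, and on $K\setminus C$ the function $\varphi$ is at least the best value.

---

**Algorithm 1** (one cycle).

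**Initialization:** Use (A) or (B). In both, $X=K\cap B(a,\rho)$.

**(A)** *Any $K$.* Put $\eta=\kappa^{-1/2}$, $N=\lceil\kappa^{3/4}\rceil$, $\rho=3$ and $a=P_K(u_0-G(u_0))$. Let $a'=P_X(a-\frac12G(a))$. If $\|a-a'\|\le\gamma/6$, return $a'$. Otherwise record $a$ and $a'$.

**(B)** *$K=\mathbb E$.* Put $\eta=\kappa^{-4/5}$, $N=\lceil\kappa^{3/5}\rceil$ and $\rho=2\sqrt N$. Draw $k$ uniformly from $\{0,\dots,N-1\}$. From $y_0=u_0$, iterate
$$y_{i+1}=y_i-n_i/\sqrt N,\qquad n_i=G(y_i)/\|G(y_i)\|,$$
returning $y_i$ if $G(y_i)=0$. Put $a=y_k+\sqrt N\,n_k$ and record $y_k$.

Then set $Y=a+(1-13\eta)(X-a)$, $\ell_0=200\eta^2\rho^2$, $w=u_0$ and $b=1$.

**Iterative steps (one stage):** Fix the current best value $t$ and $d=\operatorname{dist}(a,Y\cap C)$, with $d=\infty$ if $Y\cap C=\emptyset$.

**Step 1:** While the best value exceeds $t-\ell_0$, apply Lemma 2 with $x$ the best point, $v=w$, $P=0$ on $X$ and $\delta=\gamma^2/16$. Record $p$. With $\lambda=\min\{1,\gamma^2b^2/\|\xi\|^2\}$, update
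$$w\leftarrow P_X\Big((1-\lambda)w+\lambda p-\frac{\lambda}{2\gamma}\xi\Big),\qquad b^2\leftarrow\Big(1-\frac\lambda2\Big)b^2.$$
As soon as $b\le\frac12$, return $w$.

**Step 2:** If $d<\infty$, put $Z=Y\cap B(a,(1+\eta)d)$. Run the procedure of Lemma 4 for $\ell=\ell_0,2\ell_0,4\ell_0,\dots$ until $Z\cap C=\emptyset$.

Begin the next stage. Under (B), restart the cycle afresh once more than $6/(N\eta)$ stages have been completed.

---

**Lemma 3.** *Any returned point lies in $K$ and within $\frac12$ of $u^*$. If the stages are entered, then:*

(i) $u_0\in X$, $\|a-u^*\|\le2\rho/3$ *and* $t\le\varphi(u^*)+1$;

(ii) $d\ge\gamma/18$ *under (A), and* $d\ge\sqrt N$ *under (B);*

(iii) *at most $12N$ iterations of Step 1 in the cycle have $\|\xi\|^2\le N\gamma^2$, and every other one lowers the best value by at least $N\gamma^2/16$.*

**Proof.** Under (A), the identity $u^*=P_K(u^*-G(u^*))$ gives $\|a-u^*\|\le2$. Also
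$$\varphi(a)\le\varphi(u_0)+\langle G(u_0),u^*-u_0\rangle+\tfrac12\|u^*-u_0\|^2\le\varphi(u^*)+1.$$
The vector $\xi'=2(a-a')+G(a')-G(a)$ belongs to $G(a')+N_X(a')$, and
$$\|\xi'\|\le3\|a-a'\|,\qquad\langle\xi',a-a'\rangle\ge\|a-a'\|^2.$$
Lemma 1(iii) gives $\gamma\|a'-u^*\|\le\|\xi'\|$, which justifies the early return. Otherwise, each $u\in X\cap C$ satisfies $\langle\xi',u-a'\rangle\le0$. Hence $\|a-u\|\ge\|a-a'\|/3\ge\gamma/18$.

Under (B), put $m_i=\langle n_i,y_i-u^*\rangle\ge0$. Then
$$\|y_{i+1}-u^*\|^2=\|y_i-u^*\|^2-2m_i/\sqrt N+1/N,$$
and therefore
$$\|y_k-u^*\|^2\le2,\qquad\sum_{i<N}m_i\le\sqrt N.\tag{3}$$
So $\|a-u^*\|\le\sqrt N+\sqrt2$ and $\varphi(y_k)\le\varphi(u^*)+1$, which gives (i). The half-space recorded at $y_k$ has distance $\sqrt N$ from $a$, which gives (ii).

We next check that Step 1 preserves $\|w-u^*\|\le b$. Put $\bar w=(1-\lambda)w+\lambda p$. By Lemma 1(iii) and (1),
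$$\langle\xi,u^*-\bar w\rangle\le-\gamma\|u^*-p\|^2+\delta.$$
Also $\|u^*-\bar w\|^2\le(1-\lambda)b^2+\lambda\|u^*-p\|^2$. Since $b>\frac12$, it follows that
$$\Big\|u^*-\bar w+\frac{\lambda\xi}{2\gamma}\Big\|^2\le(1-\lambda)b^2+\frac{\lambda\delta}\gamma+\frac{\lambda^2\|\xi\|^2}{4\gamma^2}\le\Big(1-\frac\lambda2\Big)b^2.$$
Projection onto $X$ preserves this bound.

If $\|\xi\|^2\le N\gamma^2$, then $\lambda\ge1/(4N)$. After $12N$ such iterations, $b^2\le e^{-3/2}<\frac14$. The rest of (iii) follows from (1). □

In particular $u^*\in X$, so Lemma 1(iii) was applicable above. The numbers $t,d$ fixed at the start of a stage satisfy
$$u\in Y,\quad\|u-a\|<d\quad\Longrightarrow\quad\varphi(u)\ge t.\tag{4}$$

**Lemma 4 (doubling).** *Let $d<\infty$, $\ell\ge\ell_0$ and $H=2+\ln(2\rho/(d\eta))$. Suppose a recorded point $x_0$ has $\varphi(x_0)\le t-\ell$. With at most $\bar k=\lceil23H/\sqrt\eta\rceil$ inertial steps and one more evaluation, one can either make $Z\cap C$ empty or record a point of $X$ with value at most $t-2\ell$.*

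**Proof.** On $X$ define
$$\sigma(x)=\min\{s\ge0:x\in a+(1+s)(Z-a)\}.$$
This function is convex and lower semicontinuous, vanishes on $Z$, and is at most $2\rho/d$. Put $r=\ell/(2H)$ and $\delta=r/\bar k$. Stop at $x_i$ if

(a) $Z\cap C=\emptyset$, or (b) $\varphi(x_i)\le t-2\ell$, or (c) $\sigma(x_i)\le\eta$.

Otherwise let $v_i=P_{Y\cap C}(a)$, which lies in $Z$. Apply Lemma 2 to $x_i,v_i$ with $P=r\sigma/\sigma(x_i)$. Call its output $(x_{i+1},\xi_i)$ and record $x_{i+1}$. With $\omega_i=\sigma(x_{i+1})/\sigma(x_i)$, inequality (1) gives
$$\varphi(x_{i+1})+r(\omega_i-1)+\tfrac18\|\xi_i\|^2\le\varphi(x_i)+\delta.\tag{5}$$

*The procedure stops.* Suppose it has not stopped at $x_0,\dots,x_k$, where $k\le\bar k$. Then $\sum_{i<k}\ln\omega_i\ge-(H-2)$. Summing (5) gives
$$\varphi(x_k)+r\sum_{i<k}(\omega_i-1-\ln\omega_i)+\frac18\sum_{i<k}\|\xi_i\|^2\le t-\ell+r(H-2)+k\delta.\tag{6}$$
Since $\varphi(x_k)>t-2\ell$, the second and third terms on the left are each at most $3\ell/2$. When $\omega\le\frac12$ we have $\omega-1-\ln\omega\ge\frac16$. So at most $18H$ indices have $\omega_i\le\frac12$.

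For any other index, $v_{i+1}$ lies in $Z$ and in the half-space recorded at $x_{i+1}$. Hence
$$\langle\xi_i,x_{i+1}-v_{i+1}\rangle\ge P(x_{i+1})-P(v_{i+1})\ge r/2.$$
Adding the second inequality in (1) yields $\|\xi_i\|\,\|v_i-v_{i+1}\|\ge r/4$. The $v_i$ are projections of $a$ onto decreasing convex sets, so
$$\sum_{i<k}\|v_{i+1}-v_i\|^2\le\|v_k-a\|^2-\|v_0-a\|^2\le3\eta\rho^2.$$
By Cauchy–Schwarz, the number of these other indices is at most
$$\frac4r\sqrt{12\ell\cdot3\eta\rho^2}\le\frac{4H}{\sqrt\eta}.$$
Thus $k\le22H/\sqrt\eta<\bar k$, and the procedure stops within $\bar k$ steps.

*Case (c).* Cases (a) and (b) give the conclusion directly. Let $y$ be the final point in case (c). By (6), followed by (5) for the last step, $\varphi(y)\le t-\ell+rH=t-\ell/2$.

Put $y(s)=y+s(y-a)$. Since $\sigma(y)\le\eta$ and $(1-3\eta)(1+\eta)^2<1$, the point $y(-3\eta)$ satisfies the hypotheses of (4). Lemma 1(i) therefore gives
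$$3\eta\langle G(y),y-a\rangle\le-\ell/2+\tfrac92\eta^2\rho^2.$$
Since $(1+12\eta)(1+\eta)(1-13\eta)\le1$, the point $y(12\eta)$ lies in $X$. By Lemma 1(i) again,
$$\varphi(y(12\eta))\le t-\ell/2-2\ell+90\eta^2\rho^2\le t-2\ell.$$
Record this point. □

**Theorem 1.** *Let Assumption 1 hold with $\gamma>0$ and $\kappa\ge2$, and let $0<\varepsilon\le R/2$. Repeating Algorithm 1, with the error bound halved after each cycle, produces $x\in K$ with $\|x-u^*\|\le\varepsilon$.*

(i) *For any $K$, version (A) is deterministic and uses $O(\kappa^{3/4}\ln^5\kappa\,\ln(R/\varepsilon))$ evaluations.*

(ii) *For $K=\mathbb E$, version (B) uses $O(\kappa^{3/5}\ln^4\kappa\,\ln(R/\varepsilon))$ evaluations in expectation, and its output is always correct.*

*The implied constants are absolute.*

**Proof.** By Lemma 3 it suffices to bound the cost of one cycle. We have $H=O(\ln\kappa)$, and each inertial step costs $O(\ln^2\kappa)$ evaluations. Since $t\le\varphi(u^*)+1$, Step 2 calls Lemma 4 only $O(\ln\kappa)$ times. So the initialization and $J$ stages cost
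$$O\Big(\Big[N+J\Big(\frac{\eta^2\rho^2}{N\gamma^2}+\frac{\ln^2\kappa}{\sqrt\eta}\Big)\Big]\ln^2\kappa\Big).\tag{7}$$
Every completed stage lowers $t$ by at least $\ell_0$ and multiplies $d$ by at least $1+\eta$.

(i) A finite $d$ lies in $[\gamma/18,3]$. So $Y\cap C$ is empty after $O(\eta^{-1}\ln\kappa)$ stages, and from then on $t\le\inf_Y\varphi$. Lemma 1(i) gives $\langle G(u^*),a-u^*\rangle\le3$, and therefore
$$t\le\varphi\big(u^*+13\eta(a-u^*)\big)\le\varphi(u^*)+52\eta.$$
Only $O(\eta/\ell_0)=O(1/\eta)$ further stages can be completed. Hence $J=O(\kappa^{1/2}\ln\kappa)$, and (7) is $O(\kappa^{3/4}\ln^5\kappa)$.

(ii) Each attempt has $J=O(\kappa^{1/5})$, so (7) is $O(\kappa^{3/5}\ln^4\kappa)$. By (3), with probability at least $\frac12$ the attempt either returns during initialization or has $m_k\le2/\sqrt N$. In the latter case
$$\|a-u^*\|^2=N+2\sqrt N\,m_k+\|y_k-u^*\|^2\le N+6.$$
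Lemma 3(i) shows that $u^*\in Y\cap C$. So $N\le d^2\le N+6$ throughout the attempt. This allows at most $6/(N\eta)$ completed stages, so the attempt succeeds. The expected number of attempts is at most two. □

## 4. Application to Pseudo-Monotone Variational Inequality Problems

Lemma 4 does not use the modulus $\gamma$. It therefore also accelerates the reduction of the residual $\operatorname{res}(p)=\operatorname{dist}(0,G(p)+N_K(p))$.

**Theorem 2.** *Let Assumption 1 hold with $\gamma=0$, and let $0<\varepsilon\le LR/2$. A point $p\in K$ with $\operatorname{res}(p)\le\varepsilon$ can be found deterministically with $\tilde O((LR/\varepsilon)^{6/5})$ evaluations. If $K=\mathbb E$, a randomized method finds one with $\tilde O((LR/\varepsilon)^{6/7})$ expected evaluations. Here $\tilde O$ hides powers of $\ln(LR/\varepsilon)$.*

**Proof.** Take $L=R=1$ and $\epsilon=\min\{\varepsilon/7,10^{-4}\}$. Modify Algorithm 1 in three places.

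- In (A), use $\eta=\epsilon^{4/5}$, and return $a'$ if $\|a-a'\|\le\epsilon/3$. Otherwise $d\ge\epsilon/9$.
- In (B), use $\eta=\epsilon^{8/7}$ and $N=\lceil\epsilon^{-6/7}\rceil$.
- In Step 1, discard $w,b$, use $v=x$ and $\delta=\epsilon^2/16$, and return $p$ when $\|\xi\|\le\epsilon$.

Every iteration of Step 1 that does not return lowers the best value by at least $\epsilon^2/16$. Lemma 3(i), Lemma 4 and the arguments counting stages are unchanged. Each stage costs $\tilde O(\eta^2\rho^2\epsilon^{-2}+\eta^{-1/2})$. There are $\tilde O(1/\eta)$ stages under (A), and $O(1/(N\eta))$ per attempt under (B). This gives the stated bounds.

The output has some $\xi\in G(p)+N_X(p)$ with $\|\xi\|\le\epsilon$. Since $a\in K$, we can write $\xi=G(p)+\nu+\nu'$ with $\nu\in N_K(p)$ and $\nu'\in N_{B(a,\rho)}(p)$. As $\|a-u^*\|\le2\rho/3$,
$$\tfrac\rho3\|\nu'\|\le\langle\nu',p-u^*\rangle\le\langle\xi,p-u^*\rangle\le2\rho\epsilon.$$
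Hence $\operatorname{res}(p)\le7\epsilon$. □

**Remark 1.** The usual extra-gradient bound has exponent 2. For $K=\mathbb E$, the normalized method [19] followed by gradient descent gives exponent 1. We do not claim that $6/5$ and $6/7$ are optimal.

## 5. Worst-Case Examples

**Theorem 3.** *There are absolute constants $c,c',\kappa_0>0$ with the following property. Let $\mathbb E$ be infinite-dimensional, let $L,\gamma,R>0$ with $\kappa\ge\kappa_0$, let $u_0=0$, and let $n\ge0$ be an integer.*

(i) *Let $K=\mathbb E$. For every method using at most $n$ evaluations, there is a problem satisfying Assumption 1 on which its output $x$ obeys, with probability at least $\frac12$,*
$$\|x-u^*\|\ge cR\exp\big(-c'n\,\kappa^{-3/5}\big).$$

(ii) *There is a polytope $K\ni0$, depending only on $\kappa,R,n$, for which the same statement holds with*
$$\|x-u^*\|\ge\frac{cR}{\ln\kappa}\exp\big(-c'n\,\kappa^{-3/4}\ln^3\kappa\big).$$

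In particular, for large $\kappa$ and $\varepsilon\le R/\kappa$, both bounds in Theorem 1 are optimal up to powers of $\ln\kappa$. The notation introduced below is local to this section.

### 5.1. The Affine Pieces

Fix an integer $g\ge400$, and put $m=25g^2$ and $M=4m$. We use two choices of parameters:
$$\text{Example 1: }T=g,\ \Lambda=24;\qquad\text{Example 2: }T=g^4,\ \Lambda=\lceil43+20\ln T\rceil.$$
In both, $T\ge16\Lambda$. Put $q=1+1/T$, $s_j=q^{-j}$ and $J=\lceil n/m\rceil+T$.

Let $e_1,\dots,e_{mJ}$ be orthonormal, and write $x_k=\langle x,e_k\rangle$. An index $k=(l-1)m+i$ with $1\le i\le m$ belongs to *block* $l=l(k)$. Put
$$z=\Lambda M\sum_k s_{l(k)}e_k.$$

For each $k$ we construct affine functions $a_j^k$, one for each *stage* $0\le j\le J$. For $j\le l$, put
$$a_j^k(x)=\alpha_j^k-x_k/s_j,\qquad\alpha_l^k=2M-4i,\qquad\alpha_{j-1}^k=(\alpha_j^k-M)/q.\tag{8}$$
For $j\ge l$, put $a_j^k=\omega_j(\theta_j-\pi_j)$, where
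$$\omega_l=1,\quad\pi_l(x)=x_k/s_l,\quad\theta_l=2M-4i,\quad\theta_{j+1}=\theta_j+M/\omega_{j+1}.$$
The numbers $\omega_j\ge1$ and the linear forms $\pi_j$, with $\pi_j(z)=\Lambda M$, are specified below. We need three properties.

- **(P1)** $\|\nabla a_j^k\|\le g/s_j$. For $j>l$, the function $a_j^k$ involves only blocks with index below $j$.
- **(P2)** On $K$, $\;-\frac1{10}|a_j^k|\le a_{j+1}^k-a_j^k-M\le\frac1{10}|a_j^k|+\frac1{20}\Lambda M$.
- **(P3)** $a_J^k(z)\le-M$.

For $j<l$, (P1) and (P2) follow from (8), since $a_{j+1}^k=qa_j^k+M$. If $\sum_{j>l}1/\omega_j\le\Lambda-3$, then $\theta_j\le(\Lambda-1)M$, and (P3) follows.

**Example 1.** Let $K=\mathbb E$, $\pi_j=\pi_l$ and $\omega_{l+r}=q^r\min\{g,(21/20)^r\}$. Property (P1) is immediate. We have $a_{j+1}^k=(\omega_{j+1}/\omega_j)a_j^k+M$ with ratio in $[1,1.1]$, which gives (P2). Finally, $\sum_{j>l}1/\omega_j\le20+T/g=\Lambda-3$.

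**Example 2.** Take a rooted tree of depth $mJ$ in which each internal node has $W$ children, and assign orthonormal vectors $e_\nu$ to its non-root nodes. Let $K$ consist of the points
$$\Lambda M\sum_{\nu\ne\rm root}s_{l(\operatorname{depth}\nu)}\,y_\nu e_\nu,\qquad y\ge0,\quad y_{\rm root}=1,\quad\sum_{\nu'\text{ child of }\nu}y_{\nu'}\le y_\nu.$$
Let $e_1,\dots,e_{mJ}$ be the vectors along one branch. Then $0,z\in K$. On $K$, the sequence $x_k/s_{l(k)}$ is nonnegative and nonincreasing.

Let $\bar x_j$ be the mean of the coordinates in block $j$. Put $\epsilon_j=\frac1{20}$ for $l<j<l+T$, and $\epsilon_j=0$ otherwise. Define
$$\omega_{j+1}=q\omega_j+\epsilon_j,\qquad\omega_{j+1}\pi_{j+1}(x)=q\omega_j\pi_j(x)+\epsilon_j\bar x_j/s_j.$$
Then
$$a_{j+1}^k=qa_j^k+M+\epsilon_j(\theta_j-\bar x_j/s_j).$$
We have $\omega_{l+r}\ge r/20$ for $r\le T$, and $\omega_{l+r}\ge q^{r-T}T/20$ for $r\ge T$. So $\sum_{j>l}1/\omega_j\le40+20\ln T\le\Lambda-3$.

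For $j>l$, the form $\pi_j(x)$ is a convex combination of normalized coordinates from earlier blocks. Hence $0\le\bar x_j/s_j\le\pi_j(x)$ on $K$. This gives $a_j^k/\omega_j\le\theta_j-\bar x_j/s_j\le\Lambda M$, and (P2) follows.

The vector $s_j\nabla a_j^k$ is $-e_k$ plus fewer than $T$ increments. These are orthogonal to each other and to $e_k$, and each has norm at most $1/(20\sqrt m)$. So its squared norm is at most $1+T/(400m)\le g^2$, which proves (P1).

### 5.2. Gluing Convex Functions

In both examples, put $\rho=500\Lambda M\sqrt{mT}$ and
$$c_j=\sum_{k:\,l(k)<j}\big(1-q^{-2(j-l(k))}\big)z_ke_k,\qquad d_j(x)=\frac{\|x-c_j\|}{\rho s_j}.$$
The $k$-th coordinate of $z-c_j$ is $\Lambda Ms_jq^{-|j-l(k)|}$. Since $\sum_lq^{-2|j-l|}\le T+1$, we get $d_j(z)\le1/400$. Also $\|c_{j+1}-c_j\|\le(2/T)\|z-c_j\|$, so
$$|d_{j+1}-qd_j|\le1/(100T).\tag{9}$$

Define the *radial piece* $a_j^0=MT(d_j-1)$, and put $h_j=\max_{0\le k\le mJ}a_j^k$. The function $h_j$ is convex and $(g/s_j)$-Lipschitz. By (9), $|a_{j+1}^0-qa_j^0-M|\le M/100$. The maps $t\mapsto t\pm|t|/10$ are increasing, so (P2) gives, on $K$,
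$$-\frac{|h_j|}{10}-\frac M{100}\le h_{j+1}-h_j-M\le\frac{|h_j|}{10}+\frac{\Lambda M}{20}.\tag{10}$$

We smooth and regularize:
$$F_j(x)=\min_{p\in\mathbb E}\Big\{h_j(p)+\frac{\|x-p\|^2}{2s_j^2}\Big\}+\frac M{400}d_j(x)^2.\tag{11}$$
The first term is a Moreau envelope. It lies between $h_j-M/200$ and $h_j$. Its gradient is $s_j^{-2}$-Lipschitz and has norm at most $g/s_j$. The second term equals $\gamma_0\|x-c_j\|^2/s_j^2$, where $\gamma_0=M/(400\rho^2)$.

Let $D_j=F_{j+1}-F_j-M$ and $\chi(\sigma)=3\sigma^2-2\sigma^3$. For $0\le j<J$ and $0\le\sigma\le1$, put
$$Q(j+\sigma,x)=F_j(x)+\sigma M+\chi(\sigma)D_j(x).$$
Extend this by $Q(t,x)=F_0(x)+tM$ for $t\le0$, and by $Q(t,x)=F_J(x)+(t-J)M$ for $t\ge J$. The function $Q$ is $C^1$. Each $Q(t,\cdot)$ is a convex combination of consecutive $F_j$, plus a constant.

**Lemma 5.** *For each $x\in K$, the equation $Q(t,x)=0$ has exactly one root $\tau(x)$. Put*
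$$S(t)=q^{-2\min\{\max\{t,0\},J\}},\qquad\varphi(x)=-M\int_0^{\tau(x)}S(t)\,dt,$$
$$G(x)=MS(\tau(x))\,\frac{\nabla_xQ(\tau(x),x)}{\partial_tQ(\tau(x),x)}.$$
*Then $G_1$–$G_3$ hold with $L=\Lambda$ and $\gamma=\gamma_0/(2\Lambda)$. If $j\le\tau(x)\le j+1$ with $0\le j<J$, then at $x$*
$$d_j,\,d_{j+1}\le2,\qquad|F_j|,\,|F_{j+1}|\le(1+\Lambda/6)M.\tag{12}$$
*These statements remain true if some affine pieces, or some final stages, are omitted.*

**Proof.** *The root.* Suppose $Q(j+\sigma,x)=0$ with $x\in K$. Then $\min\{F_j,F_{j+1}\}\le M$, so the radial pieces force $\min\{d_j,d_{j+1}\}\le1+2/T$. By (9), both distances are at most 2. Consequently $|F_j-h_j|$ and $|F_{j+1}-h_{j+1}|$ are at most $M/100$.

The equation $Q=0$ gives $|F_j|\le M+|D_j|$. Substituting in (10), we obtain
$$-0.131M-0.1|D_j|\le D_j\le0.131M+0.1|D_j|+\Lambda M/20.$$
Hence $-M/6\le D_j\le\Lambda M/6$. At the root,
$$F_j=-\sigma M-\chi D_j,\qquad F_{j+1}=(1-\sigma)M+(1-\chi)D_j,$$
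which proves (12). Since $0\le\chi'\le\frac32$,
$$B:=\partial_tQ/M=1+\chi'(\sigma)D_j/M\in[\tfrac12,\Lambda].$$

Thus $Q(\cdot,x)$ has positive derivative at every zero, and it tends to $\pm\infty$ as $t\to\pm\infty$. So it has exactly one zero, and $Q(t,x)\le0$ if and only if $t\le\tau(x)$. The implicit function theorem gives $G_1$.

*Strong pseudo-monotonicity.* Let $x,y\in K$ with $\varphi(x)\le\varphi(y)$, and put $t=\tau(y)$. Then $Q(t,x)\le0=Q(t,y)$. If $t\in[j,j+1]$, strong convexity gives
$$\langle\nabla_xQ(t,y),y-x\rangle\ge\gamma_0\|x-y\|^2/s_j^2.$$
Since $S(t)\ge s_j^2/2$ and $B\le\Lambda$, we conclude that
$$\varphi(x)\le\varphi(y)\quad\Longrightarrow\quad\langle G(y),y-x\rangle\ge\gamma\|x-y\|^2.\tag{13}$$
The same argument applies for $t\le0$ and $t\ge J$, where $B=1$.

Now suppose $x\ne y$ and $\langle G(x),y-x\rangle\ge0$. Then (13), with $x$ and $y$ exchanged, rules out $\varphi(y)\le\varphi(x)$. So (13) applies as written and proves $G_3$.

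*Lipschitz continuity.* Write $\operatorname{lip}$ for the pointwise Lipschitz constant relative to the set $\{x\in K:j\le\tau(x)\le j+1\}$. Rescale $x$ by $s_j$ and $\varphi$ by $s_j^2$. This preserves $\operatorname{lip}G$ and lets us take $s_j=1$.

By (12), $\nabla F_j$ and $\nabla F_{j+1}$ have norm at most $2g$ on this set, and both are 2-Lipschitz. So $A(x)=\nabla_xQ(\tau(x),x)$ has norm at most $2g$, and $\operatorname{lip}\tau\le4g/M$. Using $M=100g^2$ and $|\chi''|\le6$, we get
$$\operatorname{lip}A\le2+\frac{24g^2}M\le3,\qquad\operatorname{lip}B\le\frac{(6+4\Lambda)g}M\le\frac{5\Lambda g}M,\qquad\operatorname{lip}(S\circ\tau)\le\frac{8g}{TM}.$$
Therefore $G=SA/B$ satisfies $\operatorname{lip}G\le7+0.4\Lambda\le\Lambda$.

On the two end regions, $G$ equals $\nabla F_0$ or $s_J^2\nabla F_J$, and the same bound holds. These finitely many closed regions cover the convex set $K$, so $G_2$ follows.

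The argument used only the radial pieces and (P1)–(P2), which proves the last assertion. □

### 5.3. What One Evaluation Reveals

Let $(\varphi^{[k]},G^{[k]})$ be the problem built from the pieces $0,\dots,k$ and the stages $0,\dots,l(k)$. By (P1) and the definition of $c_j$, it depends only on $e_1,\dots,e_k$. Put $\delta=s_J/(1+3\rho)$.

**Lemma 6.** *If $x\in K$ and $|x_{k'}|\le\delta(1+\|x\|)$ for all $k'\ge k$, then $\varphi(x)=\varphi^{[k]}(x)$ and $G(x)=G^{[k]}(x)$.*

**Proof.** Put $l=l(k)$. If $\|x\|\ge3\rho$, the radial piece makes $F_0(x)>0$, so the root of the truncated problem is negative. If $\|x\|<3\rho$, then $|x_{k'}|\le s_J$ for all $k'\ge k$. In that case $a_l^k(x)\ge M-1$, so $F_l(x)>0$ and the root is below $l$.

Let $j\le l$ be a stage entering $Q$ at this root. Let $p$ attain the minimum in (11) for the truncated maximum $h_j^{[k]}$. It suffices to prove
$$a_j^{k'}(p)\le h_j^{[k]}(p)\qquad\text{for all }k'>k.\tag{14}$$
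Indeed, (14) makes $p$ the minimizer for the full maximum as well. The two envelopes then have the same value and gradient at $x$. So the roots agree, and hence so do $\varphi$ and $G$.

We have $(x-p)/s_j^2\in\partial h_j^{[k]}(p)$. The coordinates $k'\ge k$ of $c_j$ vanish, so the radial piece can only shrink these coordinates. The only retained affine piece that involves any of them is $a_j^k$, whose gradient is $-e_k/s_j$. Consequently
$$|p_{k'}|\le|x_{k'}|\quad(k'>k),\qquad p_k\le|x_k|+s_j.$$
From (8) we also have $\alpha_l^{k'}\le\alpha_l^k-4\le2M$ for $k'>k$. There are three cases.

*Case 1: $\|x\|\ge3\rho$.* Here $j=0$, and
$$a_0^{k'}(p)\le2M+\delta(1+\|x\|)\le(M+1)\|x\|/\rho.$$
On the other hand, $a_0^0(p)\ge MT(\|x\|/\rho-1)-g^2\ge MT\|x\|/(2\rho)$.

*Case 2: $\|x\|<3\rho$ and $l-j\le4\Lambda$.* Since $T\ge16\Lambda$, we have $q^{-4\Lambda}\ge\frac34$. So $\alpha_j^k-\alpha_j^{k'}\ge3$, and
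$$a_j^{k'}(p)\le\alpha_j^{k'}+1\le\alpha_j^k-2\le a_j^k(p).$$

*Case 3: $\|x\|<3\rho$ and $l-j>4\Lambda$.* By (8),
$$a_j^{k'}(p)\le2M-M\sum_{r=1}^{4\Lambda}q^{-r}+1\le-\Lambda M.$$
For the truncated problem we have $F_j(x)\ge-(1+\Lambda/6)M$ and $d_j(x)\le3$. This follows from (12), or directly if the root is negative. Since $\|x-p\|\le gs_j$, formula (11) gives $h_j^{[k]}(p)\ge-\Lambda M$.

In each case (14) holds. □

**Proof of Theorem 3.** *The solution.* By (P3) and $d_J(z)\le1/400$, we have $F_J(z)<0$. On $\{x\in K:F_J(x)\le0\}$, which is a sublevel set of $\varphi$, the function $\varphi$ equals $s_J^2F_J$ plus a constant. So the minimizer $u^*$ of the strongly convex function $F_J$ on $K$ minimizes $\varphi$ and solves (EP).

Since $\tau(u^*)>J$, we have $F_j(u^*)<0$ for every $j$. Taking $j=0$ and $j=l(k)$ gives
$$\|u^*\|\le2\rho,\qquad u_k^*\ge Ms_J/2\quad\text{for every }k.\tag{15}$$
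Thus $G_4$ holds with $R=2\rho$.

*Hiding the coordinates.* In Example 1, choose $(e_k)$ as a uniformly random orthonormal system in a subspace of dimension $mJ+W$. In Example 2, choose a uniformly random branch; the set $K$ does not depend on this choice. In either case, if $x$ depends only on $e_1,\dots,e_{k-1}$ and $k'\ge k$, then the conditional mean of $x_{k'}^2$ is at most $\|x\|^2/W$.

We may assume that the method makes exactly $n$ evaluations. Fix its seed, and consider the run in which its $k$-th evaluation point $x^k$ is answered by $(\varphi^{[k]},G^{[k]})$. Call the output $x^{n+1}$. Each $x^k$ depends only on $e_1,\dots,e_{k-1}$. Take $W\ge2(mJ)^2/\delta^2$. By Markov's inequality and a union bound, with probability at least $\frac12$,
$$|x_{k'}^k|\le\delta(1+\|x^k\|)\qquad\text{for all }k\le n+1\text{ and }k'\ge k.$$
On this event, Lemma 6 shows that the run coincides with the true run.

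*The error.* If $\|x^{n+1}\|\ge3\rho$, the error is at least $\rho$. Otherwise at least $mT$ coordinates of the output are at most $s_J$. In both cases (15) gives
$$\|x^{n+1}-u^*\|\ge\tfrac14Ms_J\sqrt{mT}=\frac{Rs_J}{4000\Lambda}\ge\frac R{12000\Lambda}\,e^{-n/(mT)}.$$
Averaging over the seed shows that some fixed system $(e_k)$ gives this bound with probability at least $\frac12$.

*The parameters.* The ratio of the constants in Lemma 5 is
$$2\Lambda^2/\gamma_0=5\cdot10^{11}\Lambda^4g^4T.$$
Choose the largest $g$ for which this is at most $\kappa$, and rescale to the prescribed $L$ and $R$. In Example 1, $\kappa\asymp g^5$ and $mT=25g^3\asymp\kappa^{3/5}$. In Example 2, $\kappa\asymp g^8\ln^4g$ and $mT=25g^6\asymp\kappa^{3/4}/\ln^3\kappa$. □

**Remark 2.** Theorem 3 places no restriction on inertial parameters, stepsizes or memory. For the bifunction of Definition 1, it applies to the algorithm of [1] when $K=\mathbb E$. It also applies with constraints if the values needed outside $K$ are supplied by the Lipschitz extension $G\circ P_K$.

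## 6. Conclusions

For Lipschitz, strongly pseudo-monotone gradients, the dimension-free evaluation complexity has exponent $3/4$ in $\kappa$ in the worst case over closed convex feasible sets. Without constraints, and with randomization allowed, the exponent is $3/5$. Inertia combined with half-space cuts attains both up to logarithms, and no method attains the convex exponent $1/2$.

The upper bounds use values of the potential and known constants, and they do not count the work in the convex subproblems. The numerical constants are large, and we make no claim about running time in practice. Two questions remain open here. One is the optimal deterministic exponent without constraints, which lies in $[3/5,3/4]$. The other is the optimal residual exponents in Theorem 2.
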